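# Minimax Regret of Multi-armed Bandits with Outcomes Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

When the rewards of a bandit are missing at random given a mediator, each arm $a$ has an average inverse observation probability $P_a$. For $n$ arms and a sufficiently long horizon $T$, Mahrooghi, Moradi, Akbari and Kiyavash proved regret bounds $O(\sqrt{TnS\log T})$ and $\Omega(\sqrt{TnH})$, where $S$ and $H$ are the arithmetic and harmonic means of the $P_a$. These bounds can be arbitrarily far apart. We close the gap: for every fixed missingness mechanism, the long-horizon minimax regret is $\Theta(\sqrt{TnS})$. We also determine the minimax regret at every horizon when only bounds on the $P_a$ are fixed. With $K$ mediator values, it has order $\min\{T,\sqrt{TnS\,K/\log(eK)}\}$, so the size of the mediator enters the leading term. One policy, given only $n$, $K$ and $T$, attains both rates.

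## 1 Introduction

Multi-armed bandit (MAB) algorithms allocate treatments or recommendations while learning their effects. When all rewards are observed, the minimax regret with $n$ arms and $T\ge n$ rounds has order $\sqrt{nT}$ [1, 2]. In practice, many rewards are never recorded. In a clinical trial, for example, an early side effect may influence both a patient's recovery and the chance of a follow-up visit. The recorded outcomes are then biased unless the learner adjusts for the side effect.

Adjustment under the missing at random (MAR) assumption goes back to Rubin [3]. It becomes harder when the adjustment variable takes many values. Ma et al. [4] showed that an unknown behavior policy inflates the risk of off-policy evaluation by the support size, up to a logarithm. Zeng et al. [5] proved a lower bound for treatment effect estimation with many strata under strict overlap. Tan and Syrgkanis [6] report a matching estimator, which treats frequent and rare strata separately. These works use the polynomial approximation and moment matching methods of [7, 8], and they concern estimation from a given sample.

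For bandits, Chen et al. [9] examined missing rewards by simulation. Guinet et al. [10] obtained regret $\tilde O(\sqrt{T\sum_a1/\gamma_a})$ when arm $a$ is observed with probability $\gamma_a$ and there is no mediator. The work closest to ours is by Mahrooghi et al. [11], whose model we adopt. Their MAR upper bound is $O(\sqrt{TnS\log T})$ beyond an instance-dependent horizon, and their lower bound is $\Omega(\sqrt{TnH})$. We know of no sharper bounds for this model.

We make two contributions. First, we remove the factor $\sqrt{\log T}$ from the upper bound and raise the lower bound from $H$ to $S$. Second, we give a guarantee valid at all horizons and show that its dependence on the number of mediator values is optimal, including the logarithm.

Section 2 defines the model and Section 3 states the results. Section 4 allows the mediator to be missing as well, and Section 5 discusses limitations. The algorithms are in Appendix A and the proofs in Appendix B.

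## 2 Formalization and Problem Setup

There are $n\ge2$ arms and a set $\mathcal M$ of $K\ge1$ mediator values. A pull of arm $a$ produces an independent triple $(M,O^Y,Y)$ from a law that depends on $a$. The agent sees the mediator $M\in\mathcal M$ and the indicator $O^Y\in\{0,1\}$. It sees the reward $Y$ only if $O^Y=1$. Write
$$p_{m,a}=\mathbb P(M=m\mid a),\qquad \gamma_{m,a}=\mathbb P(O^Y=1\mid m,a),\qquad \mu_{m,a}=\mathbb E[Y\mid m,a].$$
We call $(p,\gamma)$ the *mechanism*. With $\mu_a=\sum_mp_{m,a}\mu_{m,a}$ and a best arm $a^*$, the cumulative regret is $R_T=\sum_{t=1}^T(\mu_{a^*}-\mu_{A_t})$.

**Assumption 1 (Positivity and noise).** All $p_{m,a}$ and $\gamma_{m,a}$ are positive, and $\mu_{m,a}\in[0,1]$. Given $(m,a)$, the variable $Y-\mu_{m,a}$ is sub-Gaussian with variance proxy $1$.

Following [11], put
$$P_a=\sum_m\frac{p_{m,a}}{\gamma_{m,a}},\qquad S=\frac1n\sum_aP_a,\qquad H=\frac{n}{\sum_a1/P_a}.$$
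We also use
$$\gamma_a=\min_m\gamma_{m,a},\qquad \Gamma=\sum_a\frac1{\gamma_a},\qquad \kappa=\frac{K}{\log(eK)}.$$
Note that $1\le P_a\le1/\gamma_a$ and $\kappa\ge1$. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\Theta$ hides only absolute constants.

## 3 MAB with Missing Outcome

### 3.1 Missing Completely At Random (MCAR)

Suppose first that $O^Y$ is independent of $(A,M,Y)$, with $\mathbb P(O^Y=1)=\gamma$. The mediator can then be discarded, and our general results give the following.

**Theorem 1 (Minimax regret for MCAR).** *For every $T$, the minimax regret is $\Theta(\min\{T,\sqrt{nT/\gamma}\})$. It is attained without knowledge of $\gamma$.*

### 3.2 Missing At Random (MAR)

From now on we require only the following condition, together with Assumption 1.

**Assumption 2 (MAR).** $O^Y$ and $Y$ are independent given $(A,M)$.

Our policy, Algorithm 1, repeatedly refines the estimate of the arm with the largest optimistic index. As in MOSS [1], finer estimates are computed with less confidence, which removes the logarithm. Here the right confidence level depends on the unknown $S$. The policy finds it by tracking the sum of its own confidence widths.

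The estimates come from Algorithm 2. It imputes the largest possible mean to mediator values with no recorded reward. On rare values it adds a signed correction, which reduces the resulting bias while keeping the bias nonnegative. This sign condition lets the estimator bound its own bias from the data and decide when to stop.

**Theorem 2 (Regret guarantee for Algorithm 1).** *Algorithm 1 uses only $n$, $K$ and $T$. For every MAR instance and every $T\ge1$,*
$$\mathbb E[R_T]\le C\min\Big\{\sqrt{\kappa TnS},\ \ \sqrt{TnS}+\kappa\Gamma\Big\}.$$

The next result shows that the arithmetic mean $S$ is necessary for every mechanism.

**Theorem 3 (Minimax lower bound for a fixed mechanism).** *Fix $(p,\gamma)$ and $T$. For any policy, even one that knows $(p,\gamma)$, there is an instance with this mechanism and binary rewards such that*
$$\mathbb E[R_T]\ge\frac1{128}\min\Big\{\sqrt{TnS},\ T\min_a\gamma_aP_a\Big\}.$$

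**Corollary 1.** *Fix any mechanism, and let*
$$T\ge\max\Big\{\frac{\kappa^2\Gamma^2}{nS},\ \frac{nS}{\min_a(\gamma_aP_a)^2}\Big\}.$$
*The minimax regret over the reward distributions is $\Theta(\sqrt{TnS})$. Algorithm 1 attains it without knowing the mechanism.*

The gain over the earlier lower bound is unbounded. If one arm has $P_a=Q$ and all others have $P_a=1$, then $H\le2$ while $S\ge Q/n$.

We next show that both appearances of $\kappa$ in Theorem 2 are necessary.

**Theorem 4 (Minimax regret for an unknown mechanism).** *The following hold for all $n\ge2$, $K\ge1$ and $T\ge1$.*

*(i) Let $\bar P_1,\dots,\bar P_n\ge2$ have arithmetic mean $\bar S$. Over the instances with $P_a\le\bar P_a$ for all $a$, the minimax regret is*
$$\Theta\Big(\min\Big\{T,\ \sqrt{\frac{K}{\log(eK)}\,Tn\bar S}\Big\}\Big).$$

*(ii) Let $\bar\gamma_1,\dots,\bar\gamma_n\in(0,1/2]$ and $\bar\Gamma=\sum_a1/\bar\gamma_a$. Over the instances with $\gamma_a\ge\bar\gamma_a$ for all $a$, the minimax regret is*
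$$\Theta\Big(\min\Big\{T,\ \sqrt{T\bar\Gamma}+\frac{K}{\log(eK)}\,\bar\Gamma\Big\}\Big).$$

*Algorithm 1 attains both rates without being told the class.*

**Discussion 1.** The MAR bounds of [11] do not involve $K$. This is consistent with Theorem 4, because their threshold on $T$ depends on the instance. Part (i) shows that no threshold depending only on $n$, $K$ and bounds on the $P_a$ gives a $K$-free guarantee. At every horizon, some mechanism leaves many mediator values without a recorded reward.

**Discussion 2.** The factor $\sqrt\kappa$ is the cost of not knowing the observation probabilities. If they are known, a Horvitz–Thompson estimator [12] can replace Algorithm 2.

**Proposition 1.** *If the $\gamma_{m,a}$ are revealed to the agent, the minimax regret over the class in Theorem 4(i) is $\Theta(\min\{T,\sqrt{Tn\bar S}\})$ for every $K$ and $T$.*

## 4 MAB with Missing Outcome and Mediator

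Let $O^M$ indicate whether the mediator is observed. We use the MAR model for the mediator from [11].

**Assumption 3.** $O^M$ is independent of $M$ given $A$, and of $Y$ given $(A,M,O^Y)$. The probabilities $\eta_a=\mathbb P(O^M=1\mid a)$ and $\gamma'_{m,a}=\mathbb P(O^Y=1\mid m,a,O^M=1)$ are positive.

Modify Algorithm 2 so that each requested pull is repeated until the mediator is observed.

**Theorem 5 (Regret guarantee with a missing mediator).** *Under Assumptions 1–3, the modified policy satisfies Theorem 2 with $nS$ and $\Gamma$ replaced by*
$$\sum_a\sum_m\frac{p_{m,a}}{\eta_a\gamma'_{m,a}}\qquad\text{and}\qquad\sum_a\frac1{\eta_a\min_m\gamma'_{m,a}}.$$

## 5 Limitations and Concluding Remarks

We determined the minimax regret under MAR for each fixed mechanism at long horizons, and for two classes of mechanisms at all horizons. The policy needs $T$ and $K$, and it discards samples when it restarts. We have not optimized its constants or evaluated it empirically. Theorem 4 does not cover classes in which some arm is constrained to be almost always observed. Outcomes missing not at random are outside the scope of this paper.

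# Appendix

## A Main Algorithms

Let $\mathcal D=\{1,\frac12,\frac14,\dots\}$. For $\beta,\epsilon\in\mathcal D$, put $r_{\beta,\epsilon}=\max\{1,(\beta/\epsilon)^{1/3}\}$.

**Algorithm 1 (MAR policy).** Start with the smallest $\epsilon\in\mathcal D$ such that $\epsilon\ge1/T$. Halt after $T$ pulls in total.

1. Begin an epoch. Set $W=0$, and set $U_a=1$ and $\beta_a=1$ for every arm.
2. Choose $a\in\arg\max_bU_b$ and call $\mathrm{Estimate}(a,\beta_a,r_{\beta_a,\epsilon})$.
3. If $\beta_a>\epsilon$, add $\beta_a$ to $W$ after each pull of this call. As soon as $W\ge T\epsilon$, abandon the epoch, double $\epsilon$ and go to step 1.
4. When the call returns $\hat\mu$, set $U_a=\hat\mu+\beta_a$, halve $\beta_a$ and go to step 2.

An epoch with $\epsilon=1$ is never abandoned. For the estimator, define
$$L=\frac{\log(eK)}{40},\qquad \Lambda=e^{2L},\qquad B=8\Lambda\sqrt K\le9K^{11/20},$$
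$$h(j)=\frac{2\,(4^{j+2}-4)\,j!}{(2j+4)!}\,(-L)^j,\qquad j=0,1,2,\dots$$

**Algorithm 2 ($\mathrm{Estimate}(a,\beta,r)$).** Set $\sigma=\beta/r$, $\theta=\sigma/B$ and $s=\lceil\sigma^{-2}\rceil$. Steps 1–4 form *stage* $s$, and each stage uses fresh pulls.

1. Pull arm $a$ exactly $s$ times, and let $\hat p_m$ be the empirical frequency of $m$. Call $m$ *light* if $\hat p_m\le\theta$, and *heavy* otherwise.
2. Pull arm $a$ an independent $\mathrm{Poisson}(s)$ number of further times. Among these pulls, let $N_m$ count the observed rewards with mediator $m$. Let $\bar Y_m$ be their average, or $0$ if $N_m=0$.
3. Set $w_m=h(N_m)$ for light $m$, and $w_m=\mathbf 1\{N_m=0\}$ for heavy $m$. Compute
$$\hat b=\sum_m\hat p_mw_m,\qquad \hat v=\sum_{m:N_m\ge1}\frac{\hat p_m^2}{N_m}.$$
4. If $\hat b\le\beta$ and $\hat v\le\sigma^2$, return $\hat\mu=\sum_m\hat p_m\big[(1-w_m)\bar Y_m+w_m\big]$. Otherwise double $s$ and go to step 1.

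The split into light and heavy values follows [6, 7]. Damped alternating weights on Poisson counts come from work on estimating the unseen [8, 13].

## B Technical Proofs

### B.1 The estimator

**Lemma 1.** *We have $h(0)=1$ and $|h(j)|\le\Lambda/\sqrt{j+1}$. If $N\sim\mathrm{Poisson}(\lambda)$ and $\phi(\lambda)=\mathbb Eh(N)$, then*
$$0\le\phi(\lambda)\le\psi(\lambda):=\min\Big\{1,\frac{16}{(L\lambda)^2}\Big\},\qquad \mathrm{Var}\,h(N)\le\Lambda^2\min\{1,4\lambda,1/\lambda\}.$$

*Proof.* The value $h(0)=1$ is immediate. For $j\ge1$ we have $(2j+4)!\ge120\,(2j+1)!\ge120\cdot4^j(j!)^2$, so $|h(j)|\le L^j/j!$. Hence $\sqrt{j+1}\,|h(j)|\le(2L)^j/j!\le\Lambda$ for all $j\ge0$.

With $x=\sqrt{L\lambda}$, the cosine series gives
$$\sum_{j\ge0}h(j)\frac{\lambda^j}{j!}=\frac{2(3-4\cos x+\cos2x)}{x^4}=\Big(\frac{\sin(x/2)}{x/2}\Big)^4.$$
Multiplying by $e^{-\lambda}$ gives the bounds on $\phi$. The variance is at most $\mathbb E(h(N)-1)^2\le4\Lambda^2\,\mathbb P(N\ge1)\le4\Lambda^2\lambda$. It is also at most $\mathbb Eh(N)^2\le\Lambda^2\,\mathbb E\frac1{N+1}\le\Lambda^2\min\{1,1/\lambda\}$. ∎

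For the next two lemmas, fix an arm $a$, $\beta\in\mathcal D$ and $r\ge1$. Abbreviate $p_{m,a},\gamma_{m,a},\mu_{m,a}$ to $p_m,\gamma_m,\mu_m$. Generate all stages in advance, including those after the algorithm stops.

In stage $s$, the $N_m$ are independent Poisson variables with means $\lambda_m=sp_m\gamma_m$, and they are independent of $\hat p$. Put $\bar w_m=\phi(\lambda_m)$ for light $m$ and $\bar w_m=w_m$ for heavy $m$. Then $\bar w_m\ge0$. For a fixed $x\in[0,1]^K$, let
$$F_s(x)=\sum_m\hat p_m(w_m-\bar w_m)x_m.$$
Only light values contribute. Given $\hat p$, the summands are independent, centered and bounded by $2\Lambda\theta\le\sigma$. Their total variance is at most the deterministic number $v_s=\theta^2\sum_m\mathrm{Var}\,h(N_m)$.

Along a doubling sequence of values $\lambda$, the numbers $\min\{4\lambda,1/\lambda\}$ sum to at most $8$. Since $K\theta^2\Lambda^2=\sigma^2/64$, Lemma 1 gives
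$$v_s\le\sigma^2/64,\qquad \sum_{\text{stages }s}v_s\le\sigma^2/8.\tag{1}$$

**Lemma 2 (Duration).** *There is a function $g_a\ge0$ on $\mathcal D$, not depending on $r$, with*
$$g_a(\beta)\le\frac{C\kappa P_a}{\beta^2},\qquad\sum_{\beta\in\mathcal D}\beta g_a(\beta)\le\frac{C\kappa}{\gamma_a},$$
*such that the number $\tau_a(\beta,r)$ of pulls made by Algorithm 2 satisfies*
$$\mathbb E\tau_a(\beta,r)\le C\Big[\frac{P_ar^2}{\beta^2}+g_a(\beta)+\min\Big\{\frac{P_aBr}{\beta^2},\frac{\sqrt{KBr}}{\gamma_a\beta}\Big\}\Big].$$

*Proof.* For real $s\ge0$, let $\ell(s)=\sum_mp_m\psi(sp_m\gamma_m)$. This function is continuous and nonincreasing, and it tends to $0$. Define $g_a(\beta)=\min\{s:\ell(s)\le\beta/32\}$.

Since $\psi(\lambda)\le2/\sqrt{L\lambda}$, Cauchy–Schwarz gives
$$\ell(s)\le\frac2{\sqrt{Ls}}\sum_m\sqrt{p_m/\gamma_m}\le2\sqrt{\frac{KP_a}{Ls}}.$$
As $K/L=40\kappa$, the first bound on $g_a$ follows. For the second, use $\int_0^\infty\psi=8/L$:
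$$\sum_\beta\beta g_a(\beta)=\int_0^\infty\sum_\beta\beta\,\mathbf 1\{\beta<32\ell(s)\}\,ds\le64\int_0^\infty\ell(s)\,ds=\frac{512}L\sum_m\frac1{\gamma_m}\le\frac{C\kappa}{\gamma_a}.$$

Now consider stage $s$. From $\mathbb E\hat p_m^2\le p_m^2+p_m/s$ we get
$$\sum_m\mathbb E[\hat p_m^2]\min\{1,1/\lambda_m\}\le\frac{P_a+1}s\le\frac{2P_a}s.\tag{2}$$
Because $1/j\le2/(j+1)$ for $j\ge1$, it follows that $\mathbb E\hat v\le4P_a/s$.

The light values contribute at most $\ell(s)$ to $\mathbb E\sum_m\hat p_m\bar w_m$. A heavy value has $\hat p_m\le\hat p_m^2/\theta$, so the heavy values contribute at most
$$\frac1\theta\sum_m\mathbb E[\hat p_m^2]\,e^{-\lambda_m}\le\min\Big\{\frac{2P_a}{\theta s},\frac K{\theta s^2\gamma_a^2}\Big\}.$$
The first bound here follows from (2). The second uses $p_m^2+p_m/s\le(\lambda_m^2+\lambda_m)/(s\gamma_a)^2$ and $(\lambda^2+\lambda)e^{-\lambda}\le1$.

Set
$$s_1=\max\Big\{\frac{64P_a}{\sigma^2},\ g_a(\beta),\ \min\Big\{\frac{64P_a}{\theta\beta},\frac1{\gamma_a}\sqrt{\frac{32K}{\theta\beta}}\Big\}\Big\}.$$
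For $s\ge s_1$, Markov's inequality gives $\mathbb P(\hat v>\sigma^2)\le1/16$ and $\mathbb P(\sum_m\hat p_m\bar w_m>\beta/2)\le1/8$. Chebyshev's inequality and (1) give $\mathbb P(F_s(\mathbf 1)>\beta/2)\le1/16$. Since $\hat b=\sum_m\hat p_m\bar w_m+F_s(\mathbf 1)$, such a stage fails to return with probability at most $1/4$.

The stages are independent, stage $s$ uses $2s$ pulls in expectation, and the first stage has $s\le s_1$. Therefore
$$\mathbb E\tau_a\le4s_1+\sum_{i\ge0}4s_12^i4^{-i}=12s_1.$$
Substituting $\sigma=\beta/r$ and $\theta=\beta/(Br)$ completes the proof. ∎

**Lemma 3 (Accuracy).** *Let $\xi$ be the distance from the returned value $\hat\mu$ to the interval $[\mu_a,\mu_a+\beta]$. Then $\mathbb E\xi^4\le C(\beta/r)^4$.*

*Proof.* By Lemma 2, the returning stage $s^*$ is almost surely finite. In each stage define
$$X_s=\sum_m(\hat p_m-p_m)\mu_m,\qquad Z_s=\sum_{m:N_m\ge1}\hat p_m(1-w_m)(\bar Y_m-\mu_m).$$
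Since $w_m=1$ when $N_m=0$, at stage $s^*$ we have
$$\hat\mu-\mu_a=X_{s^*}+Z_{s^*}+\sum_m\hat p_mw_m(1-\mu_m).$$
Write $\boldsymbol\mu=(\mu_m)_m$. The inequalities $\bar w_m\ge0$ and $\hat b\le\beta$ give
$$F_{s^*}(\mathbf 1-\boldsymbol\mu)\le\sum_m\hat p_mw_m(1-\mu_m)=\hat b-\sum_m\hat p_mw_m\mu_m\le\beta-F_{s^*}(\boldsymbol\mu).$$
Hence
$$\xi\le|X_{s^*}|+|F_{s^*}(\boldsymbol\mu)|+|F_{s^*}(\mathbf 1-\boldsymbol\mu)|+|Z_{s^*}|.$$

We bound the first three terms by summing over all stages. A sum of independent centered variables, each bounded by $b$ and with total variance $v$, has fourth moment at most $3v^2+b^2v$. With (1), this gives
$$\mathbb EX_{s^*}^4\le\sum_s\frac4{s^2}\le6\sigma^4,\qquad \mathbb EF_{s^*}(x)^4\le\sum_s(3v_s^2+\sigma^2v_s)\le\sigma^4.$$

For the last term, condition on all Poisson sample sizes, mediators and indicators. These determine $s^*$ and all the weights. By MAR, the rewards remain independent, each with its law given its mediator. Thus $Z_{s^*}$ is conditionally sub-Gaussian with variance proxy
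$$\sum_{m:N_m\ge1}\frac{\hat p_m^2(1-w_m)^2}{N_m}\le\hat v+4K\theta^2\Lambda^2\le2\sigma^2.$$
So $\mathbb EZ_{s^*}^4\le C\sigma^4$, and the lemma follows. ∎

### B.2 Regret upper bounds

**Lemma 4.** *Run Algorithm 1 with any estimator that uses fresh pulls, makes at least one pull, and satisfies the conclusion of Lemma 3. Suppose that $V\ge1$, $G\ge0$ and*
$$\sum_a\mathbb E\tau_a(\beta,r)\le\frac{Vr^{5/2}}{\beta^2}+\frac{f(\beta,r)}\beta\qquad(\beta\in\mathcal D,\ r\ge1),$$
*where $0\le f\le G$ and $\sum_{\beta>\epsilon}f(\beta,r_{\beta,\epsilon})\le G$ for every $\epsilon\in\mathcal D$. Then $\mathbb E[R_T]\le C(\sqrt{TV}+G)$.*

*Proof.* All sums over $\beta$ and $\epsilon$ run within $\mathcal D$. Let $\rho_0=\max\{\sqrt{72V/T},8G/T\}$. If $\rho_0>1$, the bound $R_T\le T$ suffices. Otherwise choose $\rho\in\mathcal D$ with $\rho_0\le\rho<2\rho_0$, and note that $\rho\ge1/T$. We show that $\mathbb E[R_T]\le CT\rho$.

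Each triple $(a,\beta,\epsilon)$ is called at most once. We may therefore generate in advance an independent complete run for every triple. Denote its duration by $\tau_{a,\beta,\epsilon}$ and its error, as in Lemma 3, by $\xi_{a,\beta,\epsilon}$. The event that epoch $\epsilon$ is reached depends only on the runs of earlier epochs. Let $\alpha_\epsilon$ be its probability.

*Step 1: the epochs.* In epoch $\epsilon$, the counter $W$ is at most $\sum_a\sum_{\beta>\epsilon}\beta\tau_{a,\beta,\epsilon}$. For $\epsilon\ge\rho$, the expectation of this sum is at most
$$\frac V\epsilon\sum_{\beta>\epsilon}\Big(\frac\epsilon\beta\Big)^{1/6}+G\le\frac{9V}\epsilon+G\le\frac{T\epsilon}4.$$
Such an epoch, once reached, is abandoned with probability at most $1/4$. Thus $\alpha_\epsilon\le\min\{1,(\rho/\epsilon)^2\}$, which gives
$$\sum_\epsilon\alpha_\epsilon\,\epsilon\le3\rho,\qquad\sum_\epsilon\alpha_\epsilon\sqrt{\epsilon/\rho}\le C.\tag{3}$$

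*Step 2: underestimation of the best arm.* Throughout epoch $\epsilon$ we have $U_{a^*}\ge\mu_{a^*}-\zeta_\epsilon$, where $\zeta_\epsilon=\sum_\beta(\xi_{a^*,\beta,\epsilon}-\beta)_+$. Since $(x-\beta)_+\le x^4/\beta^3$,
$$\mathbb E\zeta_\epsilon\le C\sum_\beta\frac\beta{r_{\beta,\epsilon}^4}=C\Big[\sum_{\beta\le\epsilon}\beta+\sum_{\beta>\epsilon}\epsilon\Big(\frac\epsilon\beta\Big)^{1/3}\Big]\le C\epsilon.\tag{4}$$

*Step 3: the regret of one pull.* Consider a pull in the call $(a,\beta,\epsilon)$ with $\beta<1$. The current index of $a$ was set by the call $(a,2\beta,\epsilon)$, so
$$\mu_{a^*}-\zeta_\epsilon\le U_{a^*}\le U_a\le\mu_a+4\beta+\xi_{a,2\beta,\epsilon}.$$
Apply $x\le y+x^4/y^3$ with $y=\beta\vee\rho$ to get
$$\mu_{a^*}-\mu_a\le5\beta+\rho+\zeta_\epsilon+\frac{\xi_{a,2\beta,\epsilon}^4}{(\beta\vee\rho)^3}.$$
A pull with $\beta=1$ has regret at most $\beta$.

Within an epoch, $W\le T\epsilon+1\le2T\epsilon$. Hence the values of $\beta$, summed over all pulls of the epoch, total at most $3T\epsilon$. It follows that
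$$R_T\le T\rho+\sum_{\epsilon\text{ reached}}\big(15T\epsilon+T\zeta_\epsilon+Q_\epsilon\big),\qquad Q_\epsilon=\sum_a\sum_{\beta<1}\frac{\tau_{a,\beta,\epsilon}\,\xi_{a,2\beta,\epsilon}^4}{(\beta\vee\rho)^3}.\tag{5}$$

*Step 4: overestimation.* The two random factors in each term of $Q_\epsilon$ come from independent runs. Also $r_{2\beta,\epsilon}\ge r_{\beta,\epsilon}$ and $r_{\beta,\epsilon}^{-4}\le r_{\beta,\epsilon}^{-3/2}\le\sqrt{\epsilon/\beta}$. Therefore
$$\mathbb EQ_\epsilon\le C\sum_\beta\sqrt{\frac\epsilon\beta}\;\frac{V\beta^2+G\beta^3}{(\beta\vee\rho)^3}\le C\sqrt{\frac\epsilon\rho}\Big(\frac V\rho+G\Big)\le C\sqrt{\frac\epsilon\rho}\;T\rho.\tag{6}$$
The middle inequality holds because the terms decay geometrically on both sides of $\beta=\rho$.

Both $\zeta_\epsilon$ and $Q_\epsilon$ are independent of the event that epoch $\epsilon$ is reached. Taking expectations in (5) and using (3), (4) and (6) gives $\mathbb E[R_T]\le CT\rho$. ∎

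**Proof of Theorem 2.** We apply Lemma 4 in two ways. This is allowed because the algorithm does not use $V$, $G$ or $f$.

Since $B\le C\kappa$, Lemma 2 gives $\mathbb E\tau_a\le C\kappa P_ar^2/\beta^2$. Taking $V=C\kappa nS$ and $f=G=0$ proves the first bound.

For the second bound, note that $Br\le r^{5/2}$ when $r>B^{2/3}$. By Lemma 2, we may take $V=CnS$ and
$$f(\beta,r)=C\sum_a\Big[\beta g_a(\beta)+\frac{\sqrt{KBr}}{\gamma_a}\,\mathbf 1\{r\le B^{2/3}\}\Big].$$
For $\beta>\epsilon$, the numbers $r_{\beta,\epsilon}$ form a geometric progression with ratio $2^{1/3}$. Hence both $\sup f$ and $\sum_{\beta>\epsilon}f(\beta,r_{\beta,\epsilon})$ are at most
$$C\big(\kappa+\sqrt K\,B^{5/6}\big)\Gamma\le C\big(\kappa+K^{23/24}\big)\Gamma\le C\kappa\Gamma.$$
Take this value as $G$. ∎

**Proof of Theorem 5.** By Assumptions 2 and 3, conditioning on $O^M=1$ leaves the law of $M$ unchanged. Moreover, the law of $Y$ given $(M,O^Y,O^M=1)$ is its law given $M$. The retained pulls therefore form a MAR arm with the same mean and with observation probabilities $\gamma'_{m,a}$. Lemmas 2 and 3 apply to this arm.

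The waiting times between retained pulls are independent of the retained values and have mean $1/\eta_a$. So the expected durations are multiplied by $1/\eta_a$. The proof of Theorem 2 applies with this factor in each arm's terms. ∎

### B.3 Regret lower bounds

We first give a version of the standard change-of-measure argument [2], with a separate sample budget for each arm.

**Lemma 5.** *Let arm 1 have a fixed law with mean $1/2$. Let $s_2,\dots,s_n\ge0$ have sum at most $T/2$. For each $a\ge2$, let $\Pi_a^+$ and $\Pi_a^-$ be finitely supported priors on the law of arm $a$ such that:*

- *$\pm(\mu_a-1/2)\ge\Delta>0$ on the support of $\Pi_a^\pm$;*
- *the two mixture laws of the first $\lfloor s_a\rfloor$ observations are within total variation distance $1/4$.*

*Then every policy has expected regret at least $\frac\Delta4\sum_{a\ge2}s_a$ on some instance formed from these laws.*

*Proof.* Under $\mathbb P_0$, draw the law of each arm $a\ge2$ independently from $\Pi_a^-$. Under $\mathbb P_a$, replace only $\Pi_a^-$ by $\Pi_a^+$. Let $T_a$ count the pulls of $a$.

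If $\mathbb P_0(T_a>s_a)\ge1/2$ for all $a\ge2$, the expected regret under $\mathbb P_0$ is at least $\frac\Delta2\sum_{a\ge2}s_a$.

Otherwise $\mathbb P_0(T_a\le s_a)>1/2$ for some $a\ge2$. This event is determined by the first $\lfloor s_a\rfloor$ observations of arm $a$, the observation sequences of the other arms, and the policy's randomness. So $\mathbb P_a(T_a\le s_a)\ge1/4$. The expected regret under $\mathbb P_a$ is then at least $\Delta(T-s_a)/4\ge\Delta T/8$.

In either case, some instance has regret at least the prior average. ∎

**Proof of Theorem 3.** Label the arms so that $P_1$ is the smallest, and set
$$s_a=\frac{TP_a}{2nS},\qquad\Delta=\min\Big\{\frac18\sqrt{\frac{nS}T},\ \frac14\min_a\gamma_aP_a\Big\}.$$
Then $T/4\le\sum_{a\ge2}s_a\le T/2$. Give arm 1 Bernoulli$(1/2)$ rewards. For $a\ge2$, let $\Pi_a^\pm$ be the point mass on Bernoulli rewards with
$$\mu_{m,a}=\frac12\pm\frac\Delta{P_a\gamma_{m,a}}\in\Big[\frac14,\frac34\Big].$$
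This direction of perturbation is the one used in [11], and it gives $\mu_a=1/2\pm\Delta$.

For $0\le x\le1/4$, the KL divergence between Bernoulli$(\frac12-x)$ and Bernoulli$(\frac12+x)$ is at most $16x^2$. The divergence between the two laws of $\lfloor s_a\rfloor$ observations is therefore at most
$$s_a\sum_mp_{m,a}\gamma_{m,a}\frac{16\Delta^2}{P_a^2\gamma_{m,a}^2}=\frac{16s_a\Delta^2}{P_a}\le\frac18.$$
Pinsker's inequality bounds the total variation distance by $1/4$. Lemma 5 gives regret at least $\Delta T/16$. ∎

**Proof of Theorem 1.** Theorem 3 gives the lower bound, since $P_a=1/\gamma$ and $\gamma_aP_a=1$. For the upper bound, discard the mediator and apply Theorem 2 with $K=1$, together with $R_T\le T$. By Hoeffding's lemma, $Y-\mu_a$ has variance proxy at most $5/4$. This changes only the constant in the last step of Lemma 3. ∎

**Proof of Proposition 1.** Theorem 3 with $\gamma_{m,a}=1/\bar P_a$ gives the lower bound.

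For the upper bound, the observable variable $O^YY/\gamma_{M,a}$ has mean $\mu_a$ and second moment at most $2\bar P_a$. Put $\sigma=\beta/r$. Let $\hat\mu$ be the median of five independent averages of $\lceil2\bar P_a/\sigma^2\rceil$ such variables. Chebyshev's inequality gives $\mathbb P(|\hat\mu-\mu_a|>x)\le10(\sigma/x)^6$, so $\mathbb E(\hat\mu-\mu_a)^4\le C\sigma^4$. Apply Lemma 4 with $V=15n\bar S$ and $f=G=0$. ∎

For Theorem 4 we need priors that also hide the mechanism. The construction uses moment matching in the manner of [4, 5, 8]. We give an explicit version, since the dependence on the observation probabilities must be tracked.

**Lemma 6.** *For every integer $J\ge1$, there is a finitely supported random pair $(X,\omega)\in[\frac14,J^2]\times\{-1,1\}$ such that*
$$\mathbb E\omega\ge\tfrac1{11},\qquad \mathbb EX\le6,\qquad \mathbb E[\omega X^d]=0\quad(1\le d\le J).$$

*Proof.* On the nodes $\{\frac14,\frac12,1^2,2^2,\dots,J^2\}$, take the Lagrange weights $\nu_x=\prod_{y\ne x}\frac y{y-x}$ for evaluation at $0$. They satisfy $\sum_x\nu_x=1$ and $\sum_x\nu_xx^d=0$ for $1\le d\le J$. At the node $i^2$,
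$$|\nu_{i^2}|=\frac1{(4i^2-1)(2i^2-1)}\cdot\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le\frac2{3i^4}.$$
For $x\in\{\frac14,\frac12\}$ we have $\prod_{i\le J}(1-x/i^2)\ge1-\pi^2x/6$. This gives $|\nu_{1/4}|\le4$ and $|\nu_{1/2}|\le6$.

Hence $1\le\sum_x|\nu_x|\le11$ and $\sum_xx|\nu_x|\le6$. Draw $X$ with probabilities proportional to $|\nu_x|$, and set $\omega=\mathrm{sign}(\nu_X)$. ∎

**Lemma 7.** *There are absolute constants $K_0,c_0>0$ with the following property. For $K\ge K_0$, $\gamma\in(0,\frac12]$ and $u\in(0,1]$, there are finitely supported priors $\Pi^\pm$ on MAR arms with $K$ mediator values and binary rewards such that:*

1. *every arm in their supports satisfies Assumption 1, $\gamma_a\ge\gamma$ and $P_a\le1+u/\gamma$;*
2. *$\pm(\mu_a-1/2)\ge u/648$ on the support of $\Pi^\pm$;*
3. *for every integer $0\le s\le c_0\kappa/(\gamma u)$, the two mixture laws of $s$ observations are within total variation distance $1/4$.*

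*Proof.* Let $k=K-1$ and $J=\lceil\log_2(16K)\rceil$. Draw independent copies $(X_m,\omega_m)$, $1\le m\le k$, of the pair in Lemma 6. Let $(M,O^Y)$ have probabilities proportional to these weights:
$$(K,1):\ 1,\qquad(m,0):\ \frac uk,\qquad(m,1):\ \frac{8\gamma uX_m}k\qquad(1\le m\le k).$$
Given $M=K$, the reward is Bernoulli$(1/2)$. Given $M=m\le k$, it equals $(1\pm\omega_m)/2$, with the sign of the prior. Assumptions 1 and 2 hold.

*Claim 1.* The value $K$ is always observed. For $m\le k$, the odds of observation are $8\gamma X_m\ge2\gamma\ge\gamma/(1-\gamma)$. So $\gamma_a\ge\gamma$, and
$$P_a-1=\sum_m\frac{p_{m,a}(1-\gamma_{m,a})}{\gamma_{m,a}}\le\frac{\mathbb P(O^Y=0)}\gamma\le\frac u\gamma.$$

*Claim 2.* Put
$$I_1=\frac1k\sum_{m\le k}(1+8\gamma X_m)\,\omega_m,\qquad I_2=\frac1k\sum_{m\le k}(1+8\gamma X_m).$$
Then $\mu_a-\frac12=\pm\frac{uI_1}{2(1+uI_2)}$. Lemma 6 gives $\mathbb EI_1\ge1/11$ and $\mathbb EI_2\le25$, and both variances are at most $25J^4/k$.

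If $K_0$ is large enough, Chebyshev's inequality shows that $\mathcal E=\{I_1\ge1/12,\ I_2\le26\}$ has probability at least $15/16$. Define $\Pi^\pm$ by conditioning on $\mathcal E$. Claim 2 follows, since $2\cdot27\cdot12=648$.

*Claim 3.* Assume $s\ge1$, and first use the unconditioned priors. Generate the observations as the successive marks of a Poisson process whose intensities are the weights above. Given the arm, these marks are i.i.d. with the required law. We compare the two processes on the time interval $[0,32s]$.

The data with $M=K$ and the counts with $O^Y=0$ have the same law under both signs. They are independent of the remaining data. For $m\le k$, the remaining data are a $\mathrm{Poisson}(\vartheta X_m)$ count, where $\vartheta=256s\gamma u/k$, and the reward $(1\pm\omega_m)/2$ if this count is positive. These data are independent across $m$. For one $m$, the total variation distance between the two signs is
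$$\sum_{j\ge1}\Big|\mathbb E\Big[\omega e^{-\vartheta X}\frac{(\vartheta X)^j}{j!}\Big]\Big|\le\sum_{d>J}\frac{(2\vartheta J^2)^d}{d!}.$$
To obtain this inequality, expand the exponential. The terms of total degree $1\le d\le J$ vanish by Lemma 6, and $\sum_{i+j=d}1/(i!\,j!)=2^d/d!$.

Since $k/J\ge c\kappa$, a small enough $c_0$ ensures $\vartheta\le1/(4eJ)$. Using $d!\ge(d/e)^d$, the last sum is then at most $2^{-J}\le1/(16K)$.

Given the counts of all marks, their order is uniformly random. The two mark sequences on $[0,32s]$ can therefore be coupled to agree with probability at least $15/16$. The value $K$ alone contributes a $\mathrm{Poisson}(32s)$ number of points. By Chebyshev's inequality, this number is below $s$ with probability at most $1/16$.

Thus the laws of the first $s$ observations are within distance $1/8$. Conditioning on $\mathcal E$ moves each law by at most $1/16$, which proves Claim 3. ∎

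**Proof of Theorem 4.** The upper bounds follow from Theorem 2 and $R_T\le T$. In part (ii) we also use $nS\le\Gamma\le\bar\Gamma$.

For the lower bounds, first apply Theorem 3 with $\gamma_{m,a}=1/\bar P_a$ in part (i) and $\gamma_{m,a}=\bar\gamma_a$ in part (ii). This gives
$$c\min\{T,\sqrt{Tn\bar S}\}\qquad\text{and}\qquad c\min\{T,\sqrt{T\bar\Gamma}\}.\tag{7}$$
If $K<K_0$, these bounds suffice, because $\kappa\le K_0$ and $\min\{T,\bar\Gamma\}\le\sqrt{T\bar\Gamma}$. Now let $K\ge K_0$. In both constructions below, arm 1 is always observed and has Bernoulli$(1/2)$ rewards.

*(i)* Label the arms so that $\bar P_1$ is the smallest, and put
$$u=\min\Big\{\frac12,\sqrt{\frac{c_0\kappa n\bar S}T}\Big\},\qquad s_a=\frac{T\bar P_a}{2n\bar S}.$$
For $a\ge2$, use Lemma 7 with $\gamma=u/(\bar P_a-1)\le1/2$. The resulting arms satisfy $P_a\le\bar P_a$, and
$$\frac{c_0\kappa}{\gamma u}=\frac{c_0\kappa(\bar P_a-1)}{u^2}\ge\frac{T(\bar P_a-1)}{n\bar S}\ge s_a.$$
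Since $T/4\le\sum_{a\ge2}s_a\le T/2$, Lemma 5 with $\Delta=u/648$ gives regret at least $cuT$. This is the claimed bound.

*(ii)* Label the arms so that $\bar\gamma_1$ is the largest. For $a\ge2$, use Lemma 7 with $u=1$ and $\gamma=\bar\gamma_a$, and put
$$s_a=\frac1{\bar\gamma_a}\min\Big\{c_0\kappa,\frac T{2\bar\Gamma}\Big\}.$$
Then $\frac12\min\{c_0\kappa\bar\Gamma,T/2\}\le\sum_{a\ge2}s_a\le T/2$. Lemma 5 with $\Delta=1/648$ gives regret at least $c\min\{T,\kappa\bar\Gamma\}$. Together with (7), this completes the proof. ∎
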